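\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Fode}{\mathcal{F}_{\mathrm{ode}}}
\newcommand{\Fsm}{\mathcal{F}_{\mathrm{sm}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Lip}{Lip}

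\title{On the Minimax Rate of Residual Network and Neural ODE Regression at Unbounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composition of a fixed number of $r$-smooth functions of $t$ variables can be estimated at the rate
$n^{-2r/(2r+t)}$ in any ambient dimension. We determine what becomes of this rate in residual
networks, where the number of compositions is unbounded. Each block is a sum of $r$-smooth functions
of $t$ coordinates, with $r\ge1$. The norms of the blocks have a bounded sum, and consecutive blocks
need not resemble each other. For input dimension above $t$ and state dimension above $t+1$, we prove
that the minimax risk at depth $L$ has order
\[
n^{-\frac{2r}{2r+t}}\,\min\big\{L,\ n^{\frac1{2r+t+2}}\big\}^{\frac{(2r-t)_+}{2r+t}} .
\]
The bounds match up to constants, uniformly in $n$ and $L$, except for one logarithm when $t=2r$. Depth
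is therefore free when $t>2r$. When $t<2r$ it has a polynomial cost, which saturates at the
dimension-free rate $n^{-(2r+1)/(2r+t+2)}$. Neural ODEs have the infinite-depth rate, whether their
fields are smooth in time or only measurable. The upper bound comes from an entropy theorem for
general smooth blocks with small Kolmogorov widths. For neural ODEs driven by finitely many Lipschitz
fields, it lowers the known entropy exponent from $1$ to the optimal $2/3$ and removes the assumption
that the weights are Lipschitz in time.
\end{abstract}

\section{Introduction}

Compositional structure is the standard statistical explanation of how deep networks avoid the curse of
dimensionality. An arbitrary $r$-smooth function on $[0,1]^d$ cannot be estimated faster than
$n^{-2r/(2r+d)}$ \citep{stone1982}. If it is composed of $r$-smooth functions of $t$ variables each,
with $r\ge1$, the rate improves to $n^{-2r/(2r+t)}$
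\citep{horowitz2007,bauer2019,schmidthieber2020,kohler2021}. These theorems hold the number of
compositions fixed while $n$ grows. The depth of the target enters their constants, and in the recent
bound of \citet{nagler2026} it enters exponentially.

Residual networks \citep{he2016} are built for the opposite regime. They compose very many maps close
to the identity, and neural ODEs \citep{chen2018} are their infinite-depth limits. Low-dimensional
blocks are used here too: a Kolmogorov--Arnold layer \citep{liu2025kan} is a sum of univariate
functions, and such layers have been used to build the fields of neural ODEs \citep{koenig2024}. Yet a
long chain of these blocks creates interactions among all coordinates, and it has an unbounded number
of unknown functions. We ask whether a dimension-free rate survives in this regime, and exactly how
much each additional layer costs.

\paragraph{Contributions.}
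\begin{itemize}
\item We bound the metric entropy of residual networks of every depth, for any class of $r$-smooth
blocks that linear spaces approximate as well as they approximate functions of $t$ variables
(Theorem~\ref{thm:upper}). At infinite depth the entropy exponent is at most
$\max\{t/r,\ (t+1)/(r+\tfrac12)\}$. No regularity across layers is assumed.
\item We prove a matching lower bound at every depth for blocks of interaction order $t$. At infinite
depth it holds even for ODEs whose fields are smooth in time (Theorem~\ref{thm:lower}).
\item We obtain the minimax risk as a joint function of sample size and depth
(Theorem~\ref{thm:minimax}). When $t<2r$, least squares over the class attains it
(Corollary~\ref{cor:lse}), and deep networks cannot be replaced by shallow ones of bounded norm
(Corollary~\ref{cor:depth}).
\item For neural ODEs that are linear in finitely many time-dependent weights, we show that the
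worst-case entropy exponent is $2/(2r+1)$ (Proposition~\ref{prop:finite}).
\end{itemize}

\paragraph{Relation to earlier rate results.}
The closest work is that of \citet{marion2023}, who studies ODEs
$\dot z=\sum_{i\le m}\theta_i(\tau)F_i(z)$ with Lipschitz fields $F_i$. Assuming that the weights are
Lipschitz in time, he obtains entropy $O(1/\epsilon)$ and a generalization bound of order $n^{-1/4}$.
\citet{marzouk2024} treat nonparametric fields that are jointly smooth in space and time, and their
rates depend on the ambient dimension. Both papers cover the fields and then transfer the cover to the
flows. Our results show that this transfer loses a power of $\epsilon$ on the classes studied here
(Remark~\ref{rem:simple}). \citet{hanson2024} bound the Rademacher complexity of control-affine systems
through convergent Chen--Fliess series, and \citet{e2022} bound it for ReLU residual networks; neither
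bound identifies a minimax rate. \citet{alvarez2026} use neural ODEs to estimate H\"older functions, a
problem in which the curse of dimensionality remains.

Our proofs borrow several ideas. Randomization is known to gain half an order in the numerical solution
of ODEs \citep{heinrich2008}. Lemma~\ref{lem:multilevel} is randomized multilevel Monte Carlo
\citep{giles2008,rhee2015}, with description length in place of running time. \citet{jacot2026} uses
that device inside an Euler scheme and finds that time stepping becomes free when the cost exponent of
the drift exceeds two. Our regime $t>2r$ is an entropy counterpart of that finding. Subtracting a linear
approximation before applying Maurey's sampling argument \citep{pisier1981} follows
\citet{makovoz1996} and \citet{siegel2024}, who also derive lower bounds from nearly orthogonal ridge
functions. The main new step is that a short stretch of a network, however many blocks it contains, has
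a nearly unbiased description as cheap as that of a single block (Lemmas~\ref{lem:short}
and~\ref{lem:segment}).

\section{Setup}

We observe
\begin{equation}
Y_i=f_0(X_i)+\xi_i,\qquad X_i\in[0,1]^d,\qquad i=1,\dots,n .
\end{equation}
We write $\|\cdot\|$ for the norm of $L^2(P_X)$, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and
$|\cdot|$ for the Euclidean norm. The minimax risk over a class $\cF$ is
$R_n(\cF)=\inf_{\hat f}\sup_{f_0\in\cF}\E\|\hat f-f_0\|^2$. Covering numbers $N(\epsilon,\cF,\cdot)$
use closed balls with arbitrary centers. For $s=k+\beta$, with $k\ge0$ an integer and $\beta\in(0,1]$,
the norm $\|g\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $k$ and the
$\beta$-H\"older constants of those of order $k$. In particular, $C^1$ denotes bounded Lipschitz
functions.

Fix a state dimension $D\ge d$ and a set $\cB$ of functions $\R^D\to\R$, called the \emph{dictionary}.
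A \emph{block of size} $b\ge0$ is a map $v\in b\cB^D$, meaning that each of its $D$ coordinates lies in
$b\cB$. A \emph{network} is a composition
\begin{equation}
\Phi=(\id+v_L)\circ\dots\circ(\id+v_1),\qquad v_\ell\in b_\ell\cB^D ,
\label{eq:net}
\end{equation}
and its \emph{budget} is $\sum_\ell b_\ell$. The identity counts as a network. The usual $1/L$ scaling
of residual branches gives a budget that does not depend on $L$.

Fix $A>0$ and let $\iota x=(x,0)\in\R^D$. The class $\cF_L=\cF_L(A)$ consists of the last coordinates
of the maps $x\mapsto\Phi(\iota x)$, over networks with at most $L$ blocks and budget at most $A$. The
uniform closure of $\bigcup_L\cF_L$ is denoted by $\cF_\infty$.

\subsection{Assumptions}

\begin{assumption}[Noise]\label{ass:noise}
The $X_i$ are i.i.d.\ with law $P_X$. The $\xi_i$ are i.i.d.\ centered Gaussian variables of variance
$\sigma^2>0$, independent of the design.
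\end{assumption}

\begin{assumption}[Design, for lower bounds only]\label{ass:design}
$P_X$ has a Lebesgue density that is bounded above and bounded away from zero.
\end{assumption}

\begin{assumption}[Dictionary]\label{ass:dict}
Let $r\ge1$, $t>0$ and $C_0\ge1$ be real numbers, and let $\Omega=[-A-2,A+2]^D$.
\begin{enumerate}
\item[(i)] $\cB$ is a convex, symmetric subset of the unit ball of $C^r(\R^D)$, closed under locally
uniform convergence.
\item[(ii)] For every integer $j\ge0$ there is a linear space $V_j$ of bounded Borel functions with
\[
\dim V_j\le C_02^{jt},\qquad
\sup_{g\in\cB}\ \inf_{w\in V_j}\ \sup_{\Omega}|g-w|\le C_02^{-jr}.
\]
\end{enumerate}
\end{assumption}

\paragraph{The interaction dictionary.}
For an integer $1\le t\le D$, let $\cB_{r,t}$ be the convex hull of the functions $z\mapsto g(z_S)$,
where $S\subset\{1,\dots,D\}$ has $t$ elements and $\|g\|_{C^r(\R^t)}\le1$. It satisfies
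Assumption~\ref{ass:dict}. For (ii), take piecewise Taylor polynomials on a grid of mesh $2^{-j}$ in
each set $S$ of coordinates. When $t=1$, \eqref{eq:net} is a residual Kolmogorov--Arnold network.

\paragraph{Neural ODEs.}
Let $\Fode$ consist of the functions $x\mapsto z_D(1)$, where
\begin{equation}
\dot z(\tau)=v_\tau(z(\tau)),\qquad z(0)=\iota x,\qquad v_\tau\in A\cB^D ,
\label{eq:ode}
\end{equation}
and $v$ is jointly measurable. Let $\Fsm\subset\Fode$ be the subclass for which the coordinates of $v$
also lie in the unit ball of $C^r([0,1]\times\R^D)$. Integrating $v_\tau$ over $L$ equal time intervals
gives blocks of size $A/L$. Each reproduces the flow over its interval to within $O(L^{-2})$, so
$\Fode\subset\cF_\infty$. All of these classes are bounded by $1+A$ and are uniformly Lipschitz.

\section{Main Results}

No constant below depends on $n$, $\epsilon$ or the depth $L\in\{1,2,\dots,\infty\}$.
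Appendix~\ref{app:background} states the standard results we use, Appendix~\ref{app:remarks} contains
further remarks, and Appendix~\ref{app:proofs} contains the proofs. For $0<\epsilon\le1$ put
\begin{equation}
L(\epsilon)=\min\big\{L,\ \epsilon^{-\frac2{2r+1}}\big\},\qquad
H_L(\epsilon)=\epsilon^{-\frac tr}\,L(\epsilon)^{\left(1-\frac t{2r}\right)_+}.
\label{eq:H}
\end{equation}

\begin{theorem}[Entropy at every depth]\label{thm:upper}
Let Assumption~\ref{ass:dict} hold with $t\ne2r$. There is a constant $C=C(r,t,D,A,C_0)$ such that, for
every $L$, every $0<\epsilon\le1$ and every probability measure $\mu$ on $[0,1]^d$,
\[
\log N\big(\epsilon,\cF_L,L^2(\mu)\big)\le C\,H_L(\epsilon).
\]
If $t=2r$, the bound holds with an additional factor $\log^2(eL(\epsilon))$.
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\cB=\cB_{r,t}$, $d\ge t+1$ and $D\ge t+2$. There are $c,\epsilon_0>0$ such that, for every $L$ and
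every $0<\epsilon\le\epsilon_0$,
\[
\log N\big(\epsilon,\cF_L,\|\cdot\|_2\big)\ge c\,H_L(\epsilon),\qquad
\log N\big(\epsilon,\Fsm,\|\cdot\|_2\big)\ge c\,H_\infty(\epsilon).
\]
\end{theorem}

\paragraph{Depth adds one variable and half a derivative.}
When $t<2r$ we have $H_\infty(\epsilon)=\epsilon^{-(t+1)/(r+1/2)}$. The outline of the upper bound
explains this exponent. Cut the network into about $1/h$ segments of budget $h$. Each segment can be
described to accuracy $h^{r+1}$ with $O(h^{-t})$ bits, for a total of $O(h^{-t-1})$ bits. Adding the
errors would give $h^r$. We make the descriptions random and nearly unbiased, so that the errors add in
square and give $h^{r+1/2}$.

For the lower bound, the network shears its state slowly and records a new function of $t$ coordinates
at each step. At frequency $1/h$, a shear of order $h$ makes these records nearly orthogonal. A bounded
budget allows about $1/h$ of them, which is why the effect of depth saturates.

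\subsection{Minimax Rates and Least Squares}

Define
\begin{equation}
L_n=\min\big\{L,\ n^{\frac1{2r+t+2}}\big\},\qquad
\rho_{n,L}=n^{-\frac{2r}{2r+t}}\,L_n^{\frac{(2r-t)_+}{2r+t}} .
\end{equation}

\begin{theorem}[Minimax risk]\label{thm:minimax}
Under Assumptions~\ref{ass:noise} and~\ref{ass:dict}, $R_n(\cF_L)\le C\rho_{n,L}$ for all $n$ and $L$,
with an additional factor $\log(eL_n)$ if $t=2r$. If Assumption~\ref{ass:design} and the hypotheses of
Theorem~\ref{thm:lower} also hold, then $R_n(\cF_L)\ge c\rho_{n,L}$ and
$R_n(\Fsm)\ge c\rho_{n,\infty}$. In that case
\[
R_n(\cF_\infty)\asymp R_n(\Fode)\asymp R_n(\Fsm)\asymp
\begin{cases}
n^{-\frac{2r+1}{2r+t+2}}, & t<2r,\\[3pt]
n^{-\frac{2r}{2r+t}}, & t>2r.
\end{cases}
\]
\end{theorem}

For example, residual networks built from Lipschitz univariate functions have risk of order
$\min\{L^{1/3}n^{-2/3},\,n^{-3/5}\}$. With $r=2$ the order is $\min\{L^{3/5}n^{-4/5},\,n^{-5/7}\}$. The
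exponents involve neither $d$ nor $D$, although the constants do (Remark~\ref{rem:scope}).

The estimator behind Theorem~\ref{thm:minimax} minimizes the squared loss over a finite net. When
$t<2r$ the net is unnecessary.

\begin{corollary}[Least squares]\label{cor:lse}
Let Assumptions~\ref{ass:noise} and~\ref{ass:dict} hold with $t<2r$. Let $\cF\subset\cF_L$ be closed in
the sup norm, and let $\hat f_n$ minimize $\sum_i(Y_i-f(X_i))^2$ over $\cF$. Then, for every $P_X$,
\[
\sup_{f_0\in\cF}\E\|\hat f_n-f_0\|^2\le C\rho_{n,L}.
\]
Moreover, the Rademacher complexity of $\cF_\infty$ on any $n$ points is at most $Cn^{-1/2}$.
\end{corollary}

\subsection{Depth Separation and Finitely Many Fields}

The statistical cost of depth corresponds to a gain in expressive power, which a larger fixed budget
cannot replace.

\begin{corollary}[Depth separation]\label{cor:depth}
Assume the hypotheses of Theorem~\ref{thm:lower} and $t<2r$. For every $A'>0$ there is $c>0$ such that,
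for all finite $L$,
\[
\sup_{f\in\Fsm}\ \inf_{g\in\cF_L(A')}\|f-g\|_2\ \ge\ c\,L^{-r-1/2}.
\]
\end{corollary}

Our last result concerns the model of \citet{marion2023}. Let $F_1,\dots,F_m$ be vector fields on
$\R^D$ whose coordinates have $C^r$ norm at most one. Let $\cF(F_1,\dots,F_m)$ be the class of outputs
$z_D(1)$ of the equation
\[
\dot z=\sum_{i=1}^m\theta_i(\tau)F_i(z),\qquad z(0)=\iota x,\qquad \sum_{i=1}^m|\theta_i(\tau)|\le A,
\]
over all measurable weights $\theta_i$.

\begin{proposition}[Finitely many fields]\label{prop:finite}
For every $q>2/(2r+1)$ there is $C=C(q,r,m,D,A)$ such that
\[
\sup_\mu\ \log N\big(\epsilon,\cF(F_1,\dots,F_m),L^2(\mu)\big)\le C\epsilon^{-q},\qquad 0<\epsilon\le1 .
\]
Conversely, let $d\ge2$ and $D\ge3$. For each sufficiently small $\epsilon$ there are two such fields
with $\log N(\epsilon,\cF(F_1,F_2),\|\cdot\|_2)\ge c\,\epsilon^{-2/(2r+1)}$.
\end{proposition}

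The proof verifies Assumption~\ref{ass:dict} for every $t>0$. For Lipschitz fields,
Corollary~\ref{cor:lse} therefore gives Rademacher complexity $O(n^{-1/2})$ and least-squares risk at
most $n^{-3/4+o(1)}$, even when the weights are discontinuous in time.

\section{Conclusion}

Dimension-free rates survive unbounded residual depth under a bounded budget. They equal the
fixed-depth rates when $t>2r$. When $t<2r$, the risk grows like $L^{(2r-t)/(2r+t)}$ until $L$ reaches
$n^{1/(2r+t+2)}$, and further layers do not change its order.

Three questions are left open. The bounds differ by logarithms on the line $t=2r$. We have not
determined the rate for general mixtures of blocks with different orders and smoothness. Finally, our
estimators are global minimizers, and we make no claim about computing them efficiently.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{remark}{section}

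\section{Background}\label{app:background}

We use four standard facts. Write $d_H$ for Hamming distance.

\begin{enumerate}
\item[(F1)] A ball of radius $R$ in a normed space of dimension $M$ can be covered by $(1+2R/\delta)^M$
balls of radius $\delta$.

\item[(F2)] \emph{Varshamov--Gilbert} \citep[Lemma~2.9]{tsybakov2009}. For $M\ge8$, the cube
$\{\pm1\}^M$ contains at least $2^{M/8}$ points at mutual Hamming distance at least $M/8$.

\item[(F3)] \emph{Assouad} \citep[Theorem~2.12]{tsybakov2009}. Suppose that laws $P_\theta$,
$\theta\in\{\pm1\}^M$, have Kullback--Leibler divergence at most one whenever $d_H(\theta,\theta')=1$.
Then every estimator satisfies $\max_\theta\E_\theta d_H(\hat\theta,\theta)\ge cM$, for an absolute
constant $c>0$.

\item[(F4)] \emph{Entropy integrals} \citep[Theorems~5.22, 13.5 and~14.1]{wainwright2019}. For a class
$\cG$ bounded by $B$, let
\[
\mathcal J(\delta)=\int_0^\delta\sup_\mu\sqrt{\log N(u,\cG,L^2(\mu))}\,du .
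\]
The Rademacher complexity of $\cG$ is at most $Cn^{-1/2}(B+\mathcal J(2B))$. Now let
Assumption~\ref{ass:noise} hold, let $\hat f_n$ be least squares over a class $\cF\ni f_0$, and take
$\cG=\{\lambda(f-f_0):f\in\cF,\ 0\le\lambda\le1\}$. If $\mathcal J(\delta)\le c\sqrt n\,\delta^2$ for a
sufficiently small $c=c(B,\sigma)$, then
\[
\E\|\hat f_n-f_0\|^2\le C(B,\sigma)\,(\delta^2+1/n).
\]
Here Theorem~13.5 of that book controls the error in the empirical norm, Theorem~14.1 transfers it to
$L^2(P_X)$, and the display follows by integrating the two tail bounds.
\end{enumerate}

\section{Deferred Remarks}\label{app:remarks}

\begin{remark}[What covering the fields gives]\label{rem:simple}
Take $\cB=\cB_{r,t}$ and $L$ blocks of equal size. Covering each block separately gives entropy
$O(L\epsilon^{-t/r})$. Merging the network into $1/\epsilon$ blocks first gives
$O(\epsilon^{-1-t/r})$. For $\Fsm$, covering the field as a function of space and time gives
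$O(\epsilon^{-(t+1)/r})$. Both depth-free bounds exceed $H_\infty(\epsilon)$ by a power of
$1/\epsilon$, for all $r$ and $t$. At $r=t=1$ they have exponent $2$, whereas the true exponent is
$4/3$.
\end{remark}

\begin{remark}[Why the dictionary is measured by linear spaces]\label{rem:convex}
Condition (ii) of Assumption~\ref{ass:dict} passes to the closed symmetric convex hull, so convexity
costs nothing once (ii) holds. Small entropy of a nonconvex dictionary would not suffice. Ridge
functions $g(w\cdot x)$ with a learned direction $w$ have the entropy exponent of univariate
functions. However, a network that accumulates them in a spare coordinate generates their convex hull.
That hull contains a ball of a $\mathrm{ReLU}^k$ variation space for $k\ge r$, whose entropy exponent
is $2d/(d+2k+1)$ \citep{siegel2024}. This tends to $2$ as $d$ grows.
\end{remark}

\begin{remark}[Constants and knowledge of the design]\label{rem:scope}
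Our constants grow with $D$ and at least exponentially with $A$, and we have not optimized them. The
net used in Theorem~\ref{thm:minimax} depends on $P_X$. If $P_X$ has a bounded density, a net for
Lebesgue measure serves equally well. The estimator in Corollary~\ref{cor:lse} does not use $P_X$.
\end{remark}

\section{Proofs}\label{app:proofs}

Put $\kappa=t/r$. The letters $c$ and $C$ denote positive constants whose values may vary. In
Sections~\ref{sec:lemmas} and~\ref{sec:upperproof} they depend only on $(r,t,D,A,C_0)$.

In those two sections we also assume that Assumption~\ref{ass:dict}(ii) holds on all of $\R^D$. This
loses no generality. Every state reached from $\iota[0,1]^d$ lies in $[-A-1,A+1]^D$. Let $\chi$ be a
smooth function that equals one on this cube and is supported in $\Omega$. Replace $\cB$, $V_j$ and $A$
by $c\chi\cB$, $\chi V_j$ and $A/c$, with $c$ small enough to preserve (i). The new class $\cF_L$
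contains the old one.

In Section~\ref{sec:lemmas} all functions are bounded and Borel. Distances and covering numbers there
refer to the sup norm on $\R^D$.

\subsection{Four lemmas}\label{sec:lemmas}

A \emph{family} is a decreasing sequence $\cG_0\supset\cG_1\supset\cdots$ of uniformly bounded sets of
functions. It has \emph{order} $s>0$ if there are linear spaces $W_j$ with
\[
\dim W_j\le C2^{jt},\qquad \dist(g,W_j)\le C2^{-js}\quad\text{for all }g\in\cG_j .
\]
A family of order $s$ also has every smaller positive order. A single set is regarded as a constant
family, so $\cB$ has order $r$.

Since $t>0$, we may replace $W_j$ by $W_0+\dots+W_j$, and we always take the spaces to be nested. An
element $g\in\cG_J$ belongs to every $\cG_j$ with $j\le J$. It therefore has approximants
$g^{(j)}\in W_j$ such that, with $g^{(-1)}=0$,
\begin{equation}
\|g-g^{(j)}\|_\infty+\|g^{(j)}-g^{(j-1)}\|_\infty\le C2^{-js},\qquad 0\le j\le J .
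\label{eq:expand}
\end{equation}

Part (a) of the next lemma is the classical passage from widths to entropy \citep{lorentz1966}. Part
(b) is an anisotropic sparse-grid construction in the manner of \citet{smolyak1963}.

\begin{lemma}[Calculus of orders]\label{lem:order}
\leavevmode
\begin{enumerate}
\item[(a)] If $(\cG_j)$ has order $s$, then $\log N(C2^{-Js},\cG_J)\le C2^{Jt}$ for all $J$. In
particular, $\log N(\delta,\cB)\le C\delta^{-\kappa}$ for $0<\delta\le1$.
\item[(b)] If $(\cG_j)$ has order $s$ and $(\cG'_j)$ has order $s'>s$, then the family of pointwise
products $(\cG_j\cG'_j)$ has order $s$.
\item[(c)] For every multi-index $\alpha$ with $|\alpha|<r$, the set $\partial^\alpha\cB$ has order
$r-|\alpha|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The increment $g^{(j)}-g^{(j-1)}$ lies in a ball of radius $C2^{-js}$ in $W_j$. Cover this ball to
accuracy $2^{-Js-(J-j)}$. By (F1), the cover has log-cardinality at most $C2^{jt}(1+J-j)$. Summed over
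$j\le J$, the accuracies give at most $2\cdot2^{-Js}$ and the log-cardinalities give at most $C2^{Jt}$.
The remainder $g-g^{(J)}$ is controlled by \eqref{eq:expand}.

(b) Fix $\lambda\in(1,s'/s)$. For $0\le k\le k_*:=\lfloor J/\lambda\rfloor$ put
$j(k)=\lfloor J-\lambda k\rfloor$. Given $g\in\cG_J$ and $u\in\cG'_J$, let
\[
p=\sum_{k=0}^{k_*}g^{(j(k))}\,\big(u^{(k)}-u^{(k-1)}\big).
\]
This function lies in the span of the products $W_{j(k)}W'_k$, $k\le k_*$. The span has dimension at
most $C\sum_k2^{(J-\lambda k+k)t}\le C2^{Jt}$, because $\lambda>1$. By \eqref{eq:expand} and
$\lambda s<s'$,
\[
\|gu-p\|_\infty\le C2^{-k_*s'}+C\sum_{k=0}^{k_*}2^{-(J-\lambda k)s-ks'}\le C2^{-Js}.
\]

(c) Take a smooth compactly supported kernel $\varphi$ with integral one and vanishing moments of
orders $1,\dots,\lceil r\rceil$. Let $h=2^{-j}$ and $\varphi_h=h^{-D}\varphi(\cdot/h)$. For $g\in\cB$,
Taylor's formula gives
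$\|\partial^\alpha g-g*\partial^\alpha\varphi_h\|_\infty\le Ch^{r-|\alpha|}$. If $w\in V_j$ satisfies
$\|g-w\|_\infty\le Ch^r$, then
$\|(g-w)*\partial^\alpha\varphi_h\|_\infty\le Ch^{r-|\alpha|}$. The space
$V_j*\partial^\alpha\varphi_h$ has dimension at most $\dim V_j$, so it has the required properties.
\end{proof}

We apply this to dictionary elements evaluated at the output of a network with small budget. Define
\[
\cA_j=\{g\circ\Phi:\ g\in\cB,\ \Phi\text{ a network of any depth and budget at most }2^{-j}\},
\qquad \cC_j=\conv\cA_j .
\]
These sets are symmetric, contain zero, are bounded by one and decrease with $j$. If $\Phi_\ell$ is the
composition of the first $\ell$ blocks, then $\Phi-\id=\sum_\ell v_\ell\circ\Phi_{\ell-1}$. Hence every
network of budget at most $2^{-j}$ satisfies
\begin{equation}
\Phi=\id+2^{-j}u\qquad\text{for some }u\in\cC_j^D .
\label{eq:picard}
\end{equation}

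\begin{lemma}[Networks of small budget]\label{lem:short}
The family $(\cC_j)$ has order $r$.
\end{lemma}

\begin{proof}
The distance to a linear space is a convex function, so $(\cA_j)$ and $(\cC_j)$ have the same orders.
Let $h=2^{-j}$ and $g\circ\Phi\in\cA_j$. We have $\|g\circ\Phi-g\|_\infty\le Ch$, and $\cB$ has order
$r\ge1$. Thus both families have order one.

Suppose they have order $s_0\in[1,r)$, and put $s=\min\{r,s_0+\frac12\}$. By \eqref{eq:picard} and
Taylor's formula,
\[
\Big\|g\circ\Phi-\sum_{|\alpha|<s}\frac{h^{|\alpha|}}{\alpha!}\,(\partial^\alpha g)\,u^\alpha\Big\|_\infty
\le Ch^s .
\]
The term with $\alpha=0$ is within $Ch^s$ of $V_j$. Now let $1\le|\alpha|<s$. By
Lemma~\ref{lem:order}(c), the set $\partial^\alpha\cB$ has order $s-|\alpha|$, and this is strictly less
than $s_0$. Each of the $|\alpha|$ factors of $u^\alpha$ belongs to $\cC_j$. Applying
Lemma~\ref{lem:order}(b) once for each factor shows that the products $(\partial^\alpha g)u^\alpha$
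belong to a family of order $s-|\alpha|$.

After multiplication by $h^{|\alpha|}$, each term is therefore within $Ch^s$ of a space of dimension at
most $C2^{jt}$, which does not depend on $g$ or $\Phi$. Adding these finitely many spaces gives order
$s$. Finitely many repetitions give order $r$.
\end{proof}

We next construct random descriptions with small bias. A \emph{code} is a finite set of words. Each
word is decoded to a function and has a length, and the lengths satisfy Kraft's inequality
$\sum e^{-\len}\le1$. Call a set $\cG$ \emph{$(H,\delta,\eta)$-codable} if there is a single code with
the following property: every $g\in\cG$ admits a random word, with decoding $\hat g$, such that
\[
\E\len\le H,\qquad \sup_z\E|\hat g(z)-g(z)|^2\le\delta^2,\qquad \|\E\hat g-g\|_\infty\le\eta .
\]
In that case $a\cG$ is $(H,a\delta,a\eta)$-codable for every $a>0$. Put
\[
S_m=\sum_{k=0}^m2^{k(\kappa/2-1)}\ \ge1 .
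\]

\begin{lemma}[Multilevel coding]\label{lem:multilevel}
Let $H\ge1$, $\delta>0$ and $m\ge0$. Suppose that
\begin{equation}
\log N(C2^{-k}\delta,\cG)\le CH2^{k\kappa},\qquad k=0,\dots,m .
\label{eq:levels}
\end{equation}
Then $\cG$ is $(CHS_m^2,\ C\delta,\ C2^{-m}\delta)$-codable.
\end{lemma}

\begin{proof}
Fix nets $\cN_k$ as in \eqref{eq:levels}, and let $g_k$ be a point of $\cN_k$ nearest to $g$. Form a
random set $\mathcal K\subset\{1,\dots,m\}$ by including each $k$ independently with probability
$p_k=\min\{1,S_m2^{-k(1+\kappa/2)}\}$. Set
\[
\hat g=g_0+\sum_{k\in\mathcal K}\frac{g_k-g_{k-1}}{p_k}.
\]
Then $\E\hat g=g_m$, which gives the bound on the bias. At every point $z$,
\[
\operatorname{Var}\hat g(z)\le C\delta^2\sum_{k:\,p_k<1}\frac{4^{-k}}{p_k}
\le\frac{C\delta^2}{S_m}\sum_{k=1}^m2^{k(\kappa/2-1)}\le C\delta^2 .
\]
The word lists $g_0$, the set $\mathcal K$ and the pairs $(g_{k-1},g_k)$ for $k\in\mathcal K$. Give it
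the length
\[
1+\log|\cN_0|+\sum_{k\in\mathcal K}\big(k+\log|\cN_{k-1}|+\log|\cN_k|\big).
\]
The Kraft sum is at most $e^{-1}\prod_{k\ge1}(1+e^{-k})\le1$. The expected length is at most
$CH(1+\sum_kp_k2^{k\kappa})\le CHS_m^2$.
\end{proof}

\begin{lemma}[Coding a block or a segment]\label{lem:segment}
Let $h=2^{-J}$ and $\epsilon=h^{r+1/2}$, where $J\ge0$ is an integer. For $a=2^{-j}$ with $0\le j\le J$,
put
\[
\Lambda(a)=\epsilon^{-\kappa}a^{\kappa/2}S_{\lceil j/2\rceil}^2 .
\]
\begin{enumerate}
\item[(a)] The set $a\cB$ is $(C\Lambda(a),\ C\sqrt a\,\epsilon,\ Ca\epsilon)$-codable.
\item[(b)] The set $h\cC_J$ is $(C\Lambda(h),\ C\sqrt h\,\epsilon,\ Ch\epsilon)$-codable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\delta=\epsilon/\sqrt a\le1$, $H=\delta^{-\kappa}$ and $m=\lceil j/2\rceil$, so that
$2^{-m}\delta\le\epsilon$. Lemma~\ref{lem:order}(a) gives \eqref{eq:levels} for $\cB$. Apply
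Lemma~\ref{lem:multilevel} and multiply by $a$.

(b) With $a=h$ the same choices read $\delta=h^r$, $H=h^{-t}=\delta^{-\kappa}$ and
$m=\lceil J/2\rceil\le J$. Lemmas~\ref{lem:short} and~\ref{lem:order}(a) provide a linear space $W$ and
a constant $C_*$ with
\begin{equation}
\dim W\le CH,\qquad \sup_{u\in\cC_J}\dist(u,W)\le C_*\delta,\qquad \log N(C\delta,\cC_J)\le CH .
\label{eq:W}
\end{equation}
This gives \eqref{eq:levels} for $\cC_J$ only at $k=0$. We use sampling to pass to a set for which all
levels can be controlled.

\emph{Step 1 (sampling).} Write $u\in\cC_J$ as a finite convex combination $\sum_i\lambda_iu_i$ with
$u_i\in\cA_J$. Choose $w_i\in W$ with $\|u_i-w_i\|_\infty\le C_*\delta$, and put
$w=\sum_i\lambda_iw_i$. Draw an index $I$ with law $\lambda$, and let
\[
u^*=u_I+(w-w_I).
\]
Then $\E u^*=u$ and $\|u^*-u\|_\infty\le2C_*\delta$. The function $w-w_I$ is within $2C_*\delta$ of
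$u-u_I\in2\cC_J$. Therefore $u^*\in\cA_J+\cW$, where
\[
\cW=\{w'\in W:\ \dist(w',2\cC_J)\le2C_*\delta\}.
\]

\emph{Step 2 (covering $\cW$).} By \eqref{eq:W}, the set $\cW$ is a union of at most $e^{CH}$ subsets
of $W$ of diameter $C\delta$. Fact (F1) then gives
$\log N(2^{-k}\delta,\cW)\le CH(1+k)\le CH2^{k\kappa}$ for all $k\ge0$.

\emph{Step 3 (covering $\cA_J$).} By \eqref{eq:picard} and \eqref{eq:W}, the networks of budget at most
$h$ can be covered to accuracy $Ch\delta$ by $e^{CH}$ maps $\Phi'$. Cover $\cB$ to accuracy
$2^{-k}\delta$ by $\exp(CH2^{k\kappa})$ functions $g'$. The usual splitting of a composition error
\citep[as in][]{schmidthieber2020,liu2025rate} gives
\[
\|g\circ\Phi-g'\circ\Phi'\|_\infty\le\Lip(g)\,\|\Phi-\Phi'\|_\infty+\|g-g'\|_\infty
\le C(h+2^{-k})\delta .
\]
For $k\le m$ we have $h\le2^{-k}$, so $\cA_J$ satisfies \eqref{eq:levels}.

\emph{Step 4 (coding).} By Steps~2 and~3, Lemma~\ref{lem:multilevel} applies to $\cA_J+\cW$. Given $u$,
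draw $u^*$ and then draw a word for $u^*$. By Step~1, its decoding estimates $u$ with bias at most
$C\epsilon$ and pointwise mean squared error at most $C\delta^2$. The expected length is at most
$CHS_m^2=C\Lambda(h)$. Multiplying by $h$ proves the claim, since $h\delta=\sqrt h\,\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}

\begin{proof}
The claimed bound changes by a constant factor when $\epsilon$ does. It therefore suffices to take
$\epsilon=h^{r+1/2}$ with $h=2^{-J}$, and to construct a cover of radius $C\epsilon$. With this choice,
$L(\epsilon)=\min\{L,1/h\}$. A finite cover by closed balls also covers the closure, so we need only
consider finite networks.

\emph{Step 1 (segments).} Let each block of size greater than $h$ form a segment by itself, and call it
\emph{heavy}. Cut the remaining runs of blocks greedily, from left to right, into maximal segments of
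budget at most $h$, and call these \emph{light}. Any two consecutive segments have total budget greater
than $h$. The number $T$ of segments thus satisfies
\[
T\le T_*:=\lfloor\min\{L,\ 2A/h+1\}\rfloor\le CL(\epsilon).
\]
Give a light segment the weight $a_i=h$. Give a heavy segment of size $b$ the largest weight
$a_i=2^{-j}$ not exceeding $\min\{b,1\}$, so that $h\le a_i\le b\le Ca_i$. Then
$\sum_ia_i\le Th+A\le C$.

Write the $i$th segment as $\id+U_i$. If it is heavy, the coordinates of $U_i$ lie in $Ca_i\cB$. If it
is light, they lie in $h\cC_J$, by \eqref{eq:picard}. In both cases $\Lip(U_i)\le Ca_i$. For a light
segment this follows from $\Lip(U_i)\le\prod_\ell(1+Cb_\ell)-1\le e^{Ch}-1$.

The \emph{pattern} of the network records, in order, the weights of the segments and which of them are
heavy. There are at most $(J+3)^{T_*}$ patterns. Since $h^{-t}=\epsilon^{-\kappa}h^{\kappa/2}$ and
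$h\le1/L(\epsilon)$,
\begin{equation}
T_*\log(J+3)\le CL(\epsilon)h^{-t}\le C\epsilon^{-\kappa}L(\epsilon)^{1-\kappa/2}\le CH_L(\epsilon).
\label{eq:patterns}
\end{equation}
We may therefore fix the pattern, and with it the codes of Lemma~\ref{lem:segment}.

\emph{Step 2 (length).} Encode each coordinate of each $U_i$ independently, and call the decoded maps
$\hat U_i$. The expected total length is at most $C\sum_i\Lambda(a_i)$. Evaluating the geometric sum
$S_m$ gives
\[
\Lambda(a)\le C\epsilon^{-\kappa}\times
\begin{cases}
a^{\kappa/2}, & \kappa<2,\\
a\log^2(e/a), & \kappa=2,\\
a, & \kappa>2.
\end{cases}
\]
If $\kappa<2$, H\"older's inequality gives $\sum_ia_i^{\kappa/2}\le CT_*^{1-\kappa/2}$. If $\kappa>2$,
we use $\sum_ia_i\le C$. If $\kappa=2$, the weights $a_i\ge T_*^{-2}$ contribute at most
$C\log^2(eT_*)$. The smaller weights contribute at most $C$, because $a\log^2(e/a)\le C\sqrt a$. In all
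cases the expected total length is at most a number $H^*$ of the order claimed in the theorem.

\emph{Step 3 (error).} Fix $x$, start from $z_0=\hat z_0=\iota x$, and let
\[
z_i=z_{i-1}+U_i(z_{i-1}),\qquad \hat z_i=\hat z_{i-1}+\hat U_i(\hat z_{i-1}),\qquad
\Delta_i=\hat z_i-z_i .
\]
The map $\hat U_i$ is independent of $\hat z_{i-1}$. Conditionally on $\hat z_{i-1}$, the mean of
$\Delta_i$ is therefore
\[
\Delta_{i-1}+U_i(\hat z_{i-1})-U_i(z_{i-1})+(\E\hat U_i-U_i)(\hat z_{i-1}).
\]
Its norm is at most $(1+Ca_i)|\Delta_{i-1}|+Ca_i\epsilon$. The conditional variance of $\Delta_i$,
summed over coordinates, is at most $Ca_i\epsilon^2$. Neither estimate requires any regularity of
$\hat U_i$. Using $a_i\le1$ and $2\epsilon|\Delta_{i-1}|\le\epsilon^2+|\Delta_{i-1}|^2$, we obtain
\[
\E|\Delta_i|^2+\epsilon^2\le(1+Ca_i)\big(\E|\Delta_{i-1}|^2+\epsilon^2\big).
\]
Since $\sum_ia_i\le C$, it follows that $\E|\Delta_T|^2\le C\epsilon^2$ for every $x$. Hence
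$\E\int|\Delta_T|^2d\mu\le C\epsilon^2$.

\emph{Step 4 (counting).} By Markov's inequality, some realization has both total length at most $3H^*$
and $\int|\Delta_T|^2d\mu\le3C\epsilon^2$. The product of the Kraft inequalities shows that at most
$e^{3H^*}$ tuples of words have total length at most $3H^*$. Each tuple determines a map
$x\mapsto\hat z_T$. The last coordinates of these maps cover all networks with the given pattern to
accuracy $C\epsilon$ in $L^2(\mu)$. Together with \eqref{eq:patterns}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

All of our lower bounds use the following hypercube.

\begin{lemma}[Sheared hypercube]\label{lem:cube}
Under the hypotheses of Theorem~\ref{thm:lower}, there is $C_1\ge8$ with the following property. For all
integers $T\ge1$ and $K\ge C_1T$, there are functions $f_\theta\in\cF_T$, indexed by
$\theta\in\{\pm1\}^{TK^t}$, such that
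\begin{align}
\|f_\theta-f_{\theta'}\|_2^2&\ge c\,T^{-2}K^{-2r-t}\,d_H(\theta,\theta')
&&\text{for all }\theta,\theta',\label{eq:sep}\\
\|f_\theta-f_{\theta'}\|_2^2&\le C\,T^{-2}K^{-2r-t}
&&\text{if }d_H(\theta,\theta')=1.\label{eq:flip}
\end{align}
If $T=1$, or if $K\le C_2T$ for a constant $C_2$, the functions can instead be taken in $\Fsm$. In the
latter case $c$ depends on $C_2$, but $C$ does not.
\end{lemma}

\begin{proof}
\emph{Step 1 (bumps).} Fix a nonzero smooth function $\beta$ with compact support in $(0,1)^t$. For a
real vector $\vartheta$ indexed by $k\in\{K,\dots,2K-1\}^t$, put
\[
\psi_\vartheta(u)=c_1K^{-r-1}\sum_k\vartheta_k\,\beta(2Ku-k),\qquad
\phi_\vartheta=\partial_1\psi_\vartheta .
\]
The summands have disjoint supports inside $[\frac12,1]^t$. For a small enough constant $c_1$, we have
$\|\phi_\vartheta\|_{C^r}\le1$ whenever $\max_k|\vartheta_k|\le1$. Scaling gives, for every $\vartheta$,
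\begin{equation}
\|\phi_\vartheta\|_2^2=cK^{-2r-t}|\vartheta|^2,\qquad
\|\psi_\vartheta\|_2\le CK^{-1}\|\phi_\vartheta\|_2,\qquad
\|\partial_1\phi_\vartheta\|_2\le CK\|\phi_\vartheta\|_2 .
\label{eq:bumps}
\end{equation}
Fix also $\zeta:\R\to\R$ with $\|\zeta\|_{C^r}\le1$ and $\zeta(y)=c_2y$ on $[0,1]$, where $0<c_2\le1$.

We choose three further constants in order. First, $\eta\in(0,1]$ is so small that \eqref{eq:bumps}
gives $(\eta/K)\|\partial_1\phi_\vartheta\|_2\le\frac12\|\phi_\vartheta\|_2$. Next,
$0<a_0\le\min\{A,\frac12\}$ is fixed in Step~2. Last, $C_1$ is taken large. Put $\gamma=c_2a_0/T$, and
require in particular that $C_1$ ensures $\eta/K\le\gamma/2$.

\emph{Step 2 (networks and flows).} Write $\theta=(\theta_0,\dots,\theta_{T-1})$, where each
$\theta_\ell$ has $K^t$ entries, and let $e_i$ denote the coordinate vectors. Use the blocks
\[
v_{\ell+1}(z)=\frac{a_0}{T}\Big(\zeta(z_{t+1})\,e_1+\phi_{\theta_\ell}(z_1,\dots,z_t)\,e_D\Big),
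\qquad \ell=0,\dots,T-1 .
\]
Their budget is $a_0\le A$. Since $D\ge t+2$, the coordinates $z_2,\dots,z_{t+1}$ never change, and
$z_1$ increases by $\gamma x_{t+1}$ at each step. The output has the form
\begin{equation}
\begin{gathered}
f_\theta(x)=(\iota x)_D+a\,G_\theta(x),\\
G_\theta(x)=\sum_{\ell=0}^{T-1}\int\phi_{\theta_\ell}(x_1+sx_{t+1},x_2,\dots,x_t)\,\nu_\ell(ds),
\end{gathered}
\label{eq:G}
\end{equation}
with $a=a_0/T$ and $\nu_\ell$ the point mass at $\ell\gamma$.

When $T=1$, the same function is the output of the autonomous field $a_0\phi_{\theta_0}e_D$. When
$K\le C_2T$, fix a nonzero smooth function $\omega$ with values in $[0,1]$ and compact support in
$(0,1)$, and use the field
\begin{equation}
v_\tau(z)=a_0\Big(\zeta(z_{t+1})\,e_1+\sum_{\ell=0}^{T-1}
\omega\big(\tfrac K\eta(\tau-\tfrac\ell T)\big)\,\phi_{\theta_\ell}(z_1,\dots,z_t)\,e_D\Big).
\label{eq:field}
\end{equation}
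The time windows are disjoint and contained in $[0,1]$, so $v_\tau\in A\cB^D$. The last coordinate is
$a_0K^{-r}$ times a signed sum of disjoint translates of one smooth bump, rescaled by $K$ in space and
time. Its joint $C^r$ norm is therefore at most $Ca_0$, with $C$ depending on $\eta$ but not on $T$ or
$K$. We choose $a_0$ to make this at most one.

Along this flow, $z_1(\tau)=x_1+\gamma T\tau x_{t+1}$. The output again has the form \eqref{eq:G}, now
with $a=a_0\eta K^{-1}\int\omega$. In every construction, $c/T\le a\le1/T$, and $\nu_\ell$ is a
probability measure on
\[
[\ell\gamma,\ \ell\gamma+\eta/K]\cap[0,\tfrac12]
\]
that does not depend on $\theta$. The map $\theta\mapsto G_\theta$ is linear, so \eqref{eq:flip}
follows from Jensen's inequality and \eqref{eq:bumps}.

\emph{Step 3 (near orthogonality).} It remains to show that
$\|G_\theta\|_2^2\ge cK^{-2r-t}|\theta|^2$ for every real $\theta$. Abbreviate
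$\phi_\ell=\phi_{\theta_\ell}$ and $\psi_\ell=\psi_{\theta_\ell}$. Fix a nonzero smooth weight $w$ with
values in $[0,1]$ and compact support in $(0,1)$. For $y\in[0,1]$ and $s\in[0,\frac12]$, the function
$\phi_\ell(\cdot+sye_1)$ is supported in $[0,1]^t$. Consequently
\[
\|G_\theta\|_2^2\ge\int w(x_{t+1})\,G_\theta(x)^2\,dx
=\sum_{\ell,m}\iint I_{\ell m}(s-s')\,\nu_\ell(ds)\,\nu_m(ds'),
\]
where
\[
I_{\ell m}(q)=\int_0^1w(y)\int_{\R^t}\phi_\ell(u+qye_1)\,\phi_m(u)\,du\,dy .
\]
If $\ell=m$, then $|q|\le\eta/K$. The choice of $\eta$ gives
$\|\phi_\ell(\cdot+qye_1)-\phi_\ell\|_2\le\frac12\|\phi_\ell\|_2$, and hence
\[
I_{\ell\ell}(q)\ge\tfrac12\,\|w\|_1\,\|\phi_\ell\|_2^2 .
\]
If $\ell\ne m$, then $|q|\ge|\ell-m|\gamma/2$. Let $\Psi(s)=\int\psi_\ell(u+se_1)\psi_m(u)\,du$. The
inner integral in $I_{\ell m}(q)$ equals $-\Psi''(qy)$. Two integrations by parts in $y$, followed by
\eqref{eq:bumps}, give
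\[
|I_{\ell m}(q)|=\frac1{q^2}\Big|\int w''(y)\Psi(qy)\,dy\Big|
\le\frac{CT^2}{K^2(\ell-m)^2}\,\|\phi_\ell\|_2\|\phi_m\|_2 .
\]
The off-diagonal terms thus total at most $CC_1^{-2}\sum_\ell\|\phi_\ell\|_2^2$ in absolute value. For
large $C_1$ we conclude that $\|G_\theta\|_2^2\ge\frac14\|w\|_1\sum_\ell\|\phi_\ell\|_2^2$. Applying
this to $\theta-\theta'$ and using \eqref{eq:bumps} proves \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $0<\delta\le1$. Take $T=\lfloor L(\delta)\rfloor$ if $t<2r$, and $T=1$ otherwise. Set
\[
K=\big\lceil C_1(\delta\sqrt T)^{-1/r}\big\rceil .
\]
Since $\delta\le T^{-r-1/2}$, we have $K\ge C_1T$. By (F2) and \eqref{eq:sep}, the class $\cF_L$
contains at least $2^{TK^t/8}$ functions at mutual distance at least $cT^{-1/2}K^{-r}\ge c'\delta$.
Moreover
\[
TK^t\ge\delta^{-\kappa}T^{1-\kappa/2}\ge cH_L(\delta).
\]
Taking $\delta=3\epsilon/c'$ proves the first claim. If $L=\infty$, then either $T=1$ or $K\le C_2T$
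for a constant $C_2$. The functions can then be taken in $\Fsm$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
\textbf{Upper bound.} Put $\epsilon_n^2=\rho_{n,L}$ if $t\ne2r$, and $\epsilon_n^2=n^{-1/2}\log(eL_n)$
if $t=2r$. Then $\epsilon_n\le1$. When $t\le2r$ we also have $L(\epsilon_n)\le L_n$. This is immediate
if $L_n=L$, and otherwise it follows from $\epsilon_n^2\ge n^{-(2r+1)/(2r+t+2)}$. Substitution in
Theorem~\ref{thm:upper} gives, in all cases,
\begin{equation}
\log N(\epsilon_n,\cF_L,\|\cdot\|)\le Cn\epsilon_n^2 .
\label{eq:balance}
\end{equation}
Choose a $2\epsilon_n$-net $\cN\subset\cF_L$ with $\log|\cN|\le Cn\epsilon_n^2$, and let $\hat f$ be
least squares over $\cN$.

For $f\in\cN$, let $Z_f=\sum_i[(Y_i-f(X_i))^2-\xi_i^2]$. Put
$\lambda=\min\{1/(4\sigma^2),\,1/(2(1+A)^2)\}$. Integrating out the noise, and using $e^{-u}\le1-u/2$
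on $[0,1]$, gives
\[
\E e^{-\lambda Z_f}\le\big(\E e^{-\lambda(f-f_0)^2(X_1)/2}\big)^n\le e^{-\lambda n\|f-f_0\|^2/4}.
\]
Summing over $\cN$ and applying Jensen's inequality yields
$\E[n\|\hat f-f_0\|^2/4-Z_{\hat f}]\le\lambda^{-1}\log|\cN|$. We also have
$\E Z_{\hat f}\le\min_{f\in\cN}\E Z_f\le4n\epsilon_n^2$. Hence $\E\|\hat f-f_0\|^2\le C\epsilon_n^2$.

\textbf{Lower bound.} Take $T=\lfloor L_n\rfloor$ if $t<2r$, and $T=1$ otherwise. Set
\[
K=\big\lceil C_3(n/T^2)^{1/(2r+t)}\big\rceil ,
\]
where $C_3\ge C_1$. Since $n\ge T^{2r+t+2}$, we have $K\ge C_1T$. By \eqref{eq:flip} and
Assumption~\ref{ass:design}, neighboring vertices in Lemma~\ref{lem:cube} give sample laws with
divergence at most $CnT^{-2}K^{-2r-t}$. This is at most one for large $C_3$.

Given an estimator $\hat f$, let $f_{\hat\theta}$ be a nearest vertex in $\|\cdot\|$. Then
$\|f_{\hat\theta}-f_\theta\|\le2\|\hat f-f_\theta\|$. By \eqref{eq:sep}, Assumption~\ref{ass:design}
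and (F3),
\[
\max_\theta\E_\theta\|\hat f-f_\theta\|^2\ge c\,T^{-1}K^{-2r}
\ge c\,n^{-\frac{2r}{2r+t}}\,T^{\frac{2r-t}{2r+t}}\ge c\,\rho_{n,L}.
\]
If $L=\infty$, then $T=1$ or $K\le C_2T$, so the same bound holds over $\Fsm$. The last display of the
theorem follows from $\Fsm\subset\Fode\subset\cF_\infty$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:lse} and~\ref{cor:depth}}

\begin{proof}[Proof of Corollary~\ref{cor:lse}]
A minimizer exists by the Arzel\`a--Ascoli theorem. Let $\kappa_\infty=(2t+2)/(2r+1)$, which is less
than $2$ because $t<2r$. By \eqref{eq:H},
\[
H_L(u)\le H_L(\epsilon)\,(\epsilon/u)^{\kappa_\infty},\qquad 0<u\le\epsilon\le1 .
\]
Let $\cG$ be the star hull of $\cF-f_0$, as in (F4). Covering the additional scalar adds
$C\log(e/u)\le CH_L(u)$ to the entropy. Thus $\cG$ also obeys the bound of Theorem~\ref{thm:upper}.

Let $\epsilon_n^2=\rho_{n,L}$. The computation leading to \eqref{eq:balance} shows that
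$H_L(\epsilon_n)\le n\epsilon_n^2$. Since covering numbers decrease with the radius, for
$\delta\ge\epsilon_n$ we obtain
\[
\mathcal J(\delta)\le C\delta\sqrt{H_L(\epsilon_n)}\le C\sqrt n\,\delta\,\epsilon_n .
\]
Fact (F4) therefore applies with $\delta$ a large constant multiple of $\epsilon_n$. As
$1/n\le\rho_{n,L}$, this gives the risk bound. The entropy integral of $\cF_\infty$ is finite, because
$\kappa_\infty<2$, and this gives the Rademacher bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Suppose that the supremum is less than some $\epsilon\le\epsilon_0/2$. Then every $\epsilon$-cover of
$\cF_L(A')$ is a $2\epsilon$-cover of $\Fsm$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
c\,\epsilon^{-\kappa}\big(\epsilon^{-\frac2{2r+1}}\big)^{1-\kappa/2}\le C\epsilon^{-\kappa}L^{1-\kappa/2}.
\]
Since $\kappa<2$, this fails for $\epsilon=c'L^{-r-1/2}$ when $c'$ is small enough.
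\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

\begin{proof}
Let $\cB$ be the symmetric convex hull of the $mD$ coordinates of the fields. Then
$\cF(F_1,\dots,F_m)\subset\Fode$. Taking every $V_j$ to be the span of $\cB$ verifies
Assumption~\ref{ass:dict} for every $t>0$, with $C_0=mD$. For $t<2r$, Theorem~\ref{thm:upper} gives the
exponent $(2t+2)/(2r+1)$. This is at most $q$ when $t$ is small.

For the converse, use the flows \eqref{eq:field} with $t=1$, $T\ge8$ and $K=\lceil C_1T\rceil$.
Restrict each $\theta_\ell$ to $\pm\mathbf 1$, where $\mathbf 1$ is the all-ones vector. These flows are
driven by the two fields $F_1=\zeta(z_2)e_1$ and $F_2=\phi_{\mathbf 1}(z_1)e_D$. The absolute values of
the two weights sum to at most $2a_0$, and we may take $a_0\le A/2$.

Apply (F2) to the $T$ signs. Each sign governs $K$ entries of $\theta$, so \eqref{eq:sep} yields
$2^{T/8}$ functions at mutual distance at least $cT^{-r-1/2}$. Choosing $T$ to be the integer part of a
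small constant multiple of $\epsilon^{-2/(2r+1)}$ completes the proof.
\end{proof}

\end{document}
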